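# Self-Adaptation and Global Convergence: A Short Proof of Rudolph's Counter-Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rudolph showed that a randomly initialized $(1+\lambda)$-EA with a step size rule of the $1/5$-success type and Gaussian or Cauchy mutations can miss the global minimum of a continuous function on $\mathbb{R}$ with positive probability. This note gives a short, self-contained proof for his own test function. A telescoping sum bounds the expected total of all step sizes, and a union bound then confines the algorithm to the wrong valley. No theorem on convergence rates is needed. The argument also applies to every strict local minimum of a continuous function on $\mathbb{R}$.

## 1 Introduction

Under the $1/5$-success rule of Rechenberg (1973), an evolutionary algorithm (EA) lengthens its mutations when improvements are frequent and shortens them when they are rare. Since the step size has no positive lower bound, the mutations may shrink too quickly for the EA ever to leave a local optimum. Rudolph (1999, Theorem 1) turned this observation into a theorem: a randomly initialized $(1+\lambda)$-EA with such a rule need not converge with probability 1 to the global optimum of a continuous function.

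His proof begins with an EA placed exactly on a local minimum. There every mutation fails until the other valley is hit, so the step sizes form a geometric sequence. The crossing probabilities are estimated by the mean value theorem, an infinite product is converted into a series, and the root test is applied separately to Gaussian and Cauchy mutations. The main difficulty is the passage to a random starting point, because successes then keep occurring and the step size may grow. At this point he appeals to the exponential convergence on convex functions proven by Rappl (1984).

Later work offers other tools for both parts. Glasmachers (2020) proves premature convergence by a short union bound, but for a specially chosen initial state. Exponential convergence of the $(1+1)$-strategy on the sphere function has been derived from the stability of a Markov chain (Auger and Hansen 2013) and from the drift of a logarithmic potential with several step size regimes (Akimoto et al. 2018). Gissler (2026) proves convergence to nondegenerate local minima for a non-elitist strategy started nearby with a small step size, using a coupling with a quadratic model and spectral theory. Kötzing and Sander (2026) bound the expected escape time from a related trap in a mixed search space.

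It will be shown that the counter-example requires no rate of convergence. It is enough that the step sizes have a finite expected sum, and this has a simple reason. The step size grows only after a success. A success that gains little compared with the step size is unlikely, and all other successes are paid for by the distance to the bottom of the valley, which can be spent only once.

The ingredients have precedents. The test function and the grouping of trials into stages are Rudolph's. That a bounded mutation density makes small gains unlikely is the idea behind the progress theorem of Glasmachers (2020). Bounding a sum over step sizes by the telescoped progress is standard in direct search, where a sufficient decrease is built into the acceptance rule (see Gratton et al. 2015). Running the algorithm on a model function with the same random numbers is a common device, also used by Gissler (2026). The contribution of this note is their combination in Lemma 2 and the resulting proof. None of the cited results is assumed.

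Section 2 fixes the scenario and Section 3 contains the proof. Section 4, on which the proof does not depend, treats other valleys, and Section 5 offers some comments.

## 2 Description of the Scenario

### 2.1 Algorithm

Fix integers $\lambda,m\ge1$ and constants $0<\gamma_2<1<\gamma_1$, and put $N=\lambda m$. The EA minimizes a function on $\mathbb{R}$ in stages $k=0,1,\dots$. Stage $k$ begins with a parent $X_k$ and a step size $\ell_k>0$ and lasts $m$ generations. In each generation the current parent $x$ produces $\lambda$ offspring of the form $x+\ell_kZ$. An offspring that is strictly better than $x$ is a *success*. If there is a success, the best offspring replaces $x$, with ties broken by index.

After the stage, the step size is multiplied by a positive factor that depends on the record of successes in that stage. All that is required is

$$\ell_{k+1}\le\gamma_1\ell_k\ \text{ always},\qquad \ell_{k+1}\le\gamma_2\ell_k\ \text{ if stage $k$ had no success.}\tag{1}$$

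This covers the $1/5$-success rule and the variants of it in Rudolph (1999, Sections 2.1, 4.1 and 4.2).

The variables $Z$ used in stage $k$ are denoted by $Z_{k,1},\dots,Z_{k,N}$. They are independent and identically distributed over all stages, independent of the initial state, and either standard Gaussian or standard Cauchy. In both cases the density $f$ and the tails satisfy

$$0<f\le\tfrac12,\qquad \mathsf{P}\{|Z|\ge t\}\le 1/t\quad(t>0).\tag{2}$$

The tail bound follows from $\mathsf{E}|Z|\le1$ in the Gaussian case and from $f(u)\le1/(\pi u^2)$ in the Cauchy case. Nothing else about the distribution will be used. Unless stated otherwise, $X_0=x_0$ and $\ell_0$ are fixed numbers.

### 2.2 Test Problem

For $\epsilon,\delta>0$ and $z\ge6\delta$, Rudolph's continuous test function is

$$g(x)=\begin{cases}\frac34\,\epsilon\,x^2/\delta^2+\epsilon&\text{if }x\le2\delta,\\ 4\epsilon&\text{if }2\delta<x<z-2\delta,\\ \epsilon\,(x-z)^2/\delta^2&\text{if }x\ge z-2\delta.\end{cases}$$

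Its global minimum is $g(z)=0$. On the *valley* $[-2\delta,2\delta]$ it is a strictly increasing function of $|x|$ with least value $\epsilon$. On the *hill* $(2\delta,z-2\delta)$ it equals $4\epsilon$.

### 2.3 Criterion for Failure

The EA will fail because it never makes a long mutation. The following union bound holds for any objective function.

**Lemma 1** *For every $r>0$,*

$$\mathsf{P}\{\ell_k|Z_{k,i}|\ge r\text{ for some }k,i\}\;\le\;\frac Nr\sum_{k=0}^\infty\mathsf{E}[\ell_k].$$

**Proof:** Since $Z_{k,i}$ is independent of $\ell_k$, the tail bound in (2) gives $\mathsf{P}\{\ell_k|Z_{k,i}|\ge r\}\le\mathsf{E}[\ell_k]/r$. Sum over $k$ and $i$. □

## 3 Analysis

### 3.1 The Sum of the Step Sizes

**Lemma 2** *If the objective function is $|x|$, then*

$$\sum_{k=0}^\infty\mathsf{E}[\ell_k]\le C\,(\ell_0+|x_0|),$$

*where $C\ge1$ depends only on $N$, $\gamma_1$ and $\gamma_2$.*

**Proof:** Choose $a\in(0,1)$ so small that $\rho=\gamma_2+\gamma_1Na<1$. Let $D_k=|X_k|-|X_{k+1}|\ge0$ be the gain of stage $k$, and let $B_k$ be the event $0<D_k<a\ell_k$. By (1),

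$$\ell_{k+1}\;\le\;\gamma_2\,\ell_k+\gamma_1\,\ell_k\,\mathbf 1_{B_k}+\frac{\gamma_1}{a}\,D_k,\tag{3}$$

because the three terms cover the cases $D_k=0$, $0<D_k<a\ell_k$ and $D_k\ge a\ell_k$, respectively.

If $B_k$ occurs, the first accepted offspring of the stage is one of the $N$ points $X_k+\ell_kZ_{k,i}$, and it lies in the set

$$\{y:\ |X_k|-a\ell_k<|y|<|X_k|\},$$

whose length is at most $2a\ell_k$. Given $(X_k,\ell_k)$, each of these points has density at most $1/(2\ell_k)$. Hence $\mathsf{P}\{B_k\mid X_k,\ell_k\}\le Na$, and (3) yields

$$\mathsf{E}[\ell_{k+1}]\le\rho\,\mathsf{E}[\ell_k]+\frac{\gamma_1}{a}\,\mathsf{E}[D_k].$$

The gains add up to at most $|x_0|$. Summing over $k<t$ therefore shows that $S_t=\sum_{k=0}^t\mathsf{E}[\ell_k]$, which is finite by (1), satisfies

$$S_t\le\ell_0+\rho\,S_t+\frac{\gamma_1}{a}\,|x_0|.$$

The claim follows with $C=\gamma_1/(a(1-\rho))$. □

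### 3.2 Staying in the Valley

Let $0<\eta\le\delta/(4NC)$, and start from a state with $|x_0|\le\eta$ and $\ell_0\le\eta$. First run the EA on the function $|x|$, so that all parents remain in $[-\eta,\eta]\subset[-\delta,\delta]$. By Lemmas 1 and 2, the probability of ever making a mutation of length $\delta$ or more is at most $2NC\eta/\delta\le1/2$.

If no such mutation occurs, all offspring lie in the valley, where $g(x)$ and $|x|$ rank points in the same way. The run on $g$ with the same variables $Z_{k,i}$ is then identical to the run on $|x|$. Thus, with probability at least $1/2$, the run on $g$ never leaves the valley.

### 3.3 Random Starting Point

Now let $\ell_0>0$ be arbitrary and let $x_0\notin[z-\delta,z+\delta]$. Then $x_0=0$ or $g(x_0)>\epsilon$. In the second case decrease $\eta$ until $g(\eta)<g(x_0)$. Choose $j\ge1$ with $\gamma_1\gamma_2^{\,j-1}\ell_0\le\eta$.

Since $f>0$, there is a positive probability that the very first offspring lands in $[-\eta,\eta]$ and the next $jN-1$ offspring land on the hill. In this event the parent lies in $[-\eta,\eta]$ after the first generation, and the first $j$ stages contain no further success. Consequently $|X_j|\le\eta$ and $\ell_j\le\eta$.

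The remaining variables $Z_{k,i}$ are independent of these stages, so Section 3.2 applies from stage $j$ on. With positive probability, then, the EA stays in the valley forever and its objective function value never drops below $\epsilon$. This probability is positive for every $x_0\notin[z-\delta,z+\delta]$, so its average is positive under any initial distribution that gives weight to such points. This completes the proof of Rudolph's theorem.

**Theorem 1** *Let the $(1+\lambda)$-EA of Section 2.1 minimize $g$ with Gaussian or Cauchy mutations, any step size rule satisfying (1), and any $\ell_0>0$. If $X_0$ is random with $\mathsf{P}\{|X_0-z|>\delta\}>0$, for instance if $\mathsf{P}\{|X_0|\le\delta\}>0$, then*

$$\mathsf{P}\{g(X_k)\ge\epsilon\text{ for all }k\}>0,\qquad\text{whereas}\qquad\min g=0.$$

*Hence there is a continuous objective function on which the randomly initialized EA fails to converge to the global optimum with positive probability.* □

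## 4 Extensions of the Scenario

### 4.1 A Flat Valley

If one only wants some continuous counter-example, even Lemma 2 can be omitted. Let $X_0$ have any distribution, and for $R>0$ consider

$$g_R(x)=\min\{1,\,|x-2R-1|\}.$$

This function has minimum $0$ and equals $1$ for $x\le2R$. Suppose that $X_0\le R$ and that $\gamma_2^k\ell_0|Z_{k,i}|<R$ for all $k,i$. By induction, $\ell_k\le\gamma_2^k\ell_0$, every offspring lies below $2R$, and no success ever occurs. The EA then remains at the value $1$. By (2), the supposition fails with probability at most

$$\mathsf{P}\{X_0>R\}+\frac{N\ell_0}{(1-\gamma_2)R},$$

which tends to $0$ as $R\to\infty$.

This is the motionless-parent argument of Rudolph (1999) and Glasmachers (2020), carried out on a plateau, and no novelty is claimed for it. Unlike Section 3, it depends on a whole interval of ties being counted as failures.

### 4.2 Arbitrary Strict Local Minima

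The shape of Rudolph's valley is not essential. Following Glasmachers (2020), one may measure the gain by the size of a lower level set.

Let $h:\mathbb{R}\to\mathbb{R}$ be continuous with a strict local minimum, say at $0$. Choose $\delta>0$ such that $0$ is the only minimizer of $h$ on $V=[-2\delta,2\delta]$. For $x\in V$ let $v(x)$ be half the Lebesgue measure of $\{y\in V:h(y)<h(x)\}$, and put $v=\infty$ outside $V$. By continuity and the intermediate value theorem, $v$ and $h$ rank the points of $V$ in the same way. By compactness, $v(x)\to0$ as $x\to0$.

For $x\in V$ and $s>0$, the set $A=\{y:v(x)-s<v(y)<v(x)\}$ has measure at most $2s$. Indeed, for $y\in A$ the set $\{w\in V:h(y)\le h(w)<h(x)\}$ has measure $2v(x)-2v(y)<2s$, and a nonempty $A$ is the union of an increasing sequence of such sets. Apart from nonnegativity, this is the only property of $|x|$ used in Lemma 2. A run on $v$ started at $x\in V$ therefore satisfies

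$$\sum_{k=0}^\infty\mathsf{E}[\ell_k]\le C\,(\ell_0+v(x)).$$

Given $x_0$ with $h(x_0)>h(0)$, choose $\eta\in(0,\delta)$ so small that all $x\in[-\eta,\eta]$ satisfy

$$NC\,(\eta+v(x))\le\frac\delta2,\qquad h(x)<h(x_0),\qquad h(x)<\min_{\delta\le|y|\le2\delta}h(y).$$

By the last condition, a run on $v$ started in $[-\eta,\eta]$ keeps its parents in $[-\delta,\delta]$. Sections 3.2 and 3.3 now apply with $h$, $v$ and $[\delta,2\delta]$ in place of $g$, $|x|$ and the hill. This proves:

**Theorem 2** *Let $h:\mathbb{R}\to\mathbb{R}$ be continuous with a strict local minimum at $x^\circ$. For every $\ell_0>0$ and every $x_0$ with $h(x_0)>h(x^\circ)$, the EA of Section 2.1 minimizing $h$ satisfies*

$$\mathsf{P}\{h(X_k)\ge h(x^\circ)\text{ for all }k\}>0.\qquad\square$$

## 5 Discussion

Inequality (3) takes over the role that Rappl's convergence theorem has in the original proof. It can be so much simpler because only one side of the step size control matters. A proof of fast convergence must show that the step size becomes neither too large nor too small, whereas small steps can only help to trap the EA. For the same reason, no relation between $\gamma_1$, $\gamma_2$ and the success threshold is required. The infinite products and root tests are replaced by Lemma 1, and both mutation distributions and all values of $\lambda$ and $m$ are handled at once.

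The probability of failure obtained in Section 3.3 may be tiny, since it comes from one very particular way of entering the trap. The proof shows that premature convergence has positive probability, but it does not say how often this happens from a typical initial state.
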